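\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\WN}{\mathrm{WN}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{A sharp condition for asymptotic separation of a smooth probability density and its support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when inference on a probability density can be separated from inference on its unknown support. The sample is drawn from a $\beta$-H\"older function, bounded away from zero, which is truncated to an unknown subset of $[0,1]^d$. We assume $\beta>d/2$. For $d\ge2$, the support is either a boundary fragment with a $\gamma$-H\"older edge, $\gamma\ge1$, or a convex body with inradius bounded below, for which we put $\gamma=2$.

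If $2\beta\gamma>d(d-1)$, the sample is globally asymptotically equivalent, in Le Cam's sense, to a bounded number of rounds of two conditionally independent observations. One is a Gaussian white noise that depends only on the untruncated function, and the other is a Poisson process that depends only on the support. All rounds but the last have size $o(n)$. Under the same condition, independent priors give asymptotically independent posteriors. The condition is sharp. If $2\beta\gamma\le d(d-1)$, the sample is not asymptotically equivalent to any experiment whose likelihood factorizes in the two parameters, and posterior independence fails for some sequence of priors. For intervals and hyper-rectangles with sides bounded below, separation holds for every $\beta>d/2$.
\end{abstract}

\section{Introduction}
A density and its support are estimated from the same data, and each is a nuisance parameter for the other. A kernel estimator is biased near a boundary at which the density jumps, and the usual corrections require the position of that boundary. Conversely, the distance from the outermost observations to the boundary is governed by the density there.

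Hall \& Park (2002) correct the kernel estimator with the help of the sample extremes. Moriyama (2017) argues that the two objects should be estimated simultaneously. He chooses the endpoints so that the corrected distribution estimator leaves mass $1/(n+1)$ beyond each extreme, extends the method to hyper-rectangles, and points out that a general multivariate support poses a different problem. Multivariate procedures have been given by Berry \& Sauer (2017) and, for convex supports, by Bertin, Klutchnikoff \& Ouimet (2025). Behind these proposals lies a question which does not refer to any particular estimator or loss: does the sample pose one joint problem, or two problems which only need pilot estimates from each other?

In standard parametric models with a jump at the boundary, there are two problems. The regular parameters have a Gaussian limit experiment and the boundary parameters have an independent one of Poisson type (Ghosal \& Samanta (1995), Hirano \& Porter (2003), Chernozhukov \& Hong (2004)). In the nonparametric theory, the two halves have been studied one at a time. Nussbaum (1996) proved that density estimation on a known interval is asymptotically equivalent to Gaussian white noise if the densities are bounded below and have smoothness above $1/2$; see also Brown, Carter, Low \& Zhang (2004) and Ray \& Schmidt-Hieber (2018). This smoothness is necessary (Brown \& Zhang (1998)), and its counterpart in multivariate regression is $d/2$ (Rei{\ss} (2008)). Meister \& Rei{\ss} (2013) obtained Poisson boundary experiments from regression with non-regular errors. We know of no earlier equivalence theorem in which the density and the support are both infinite-dimensional parameters.

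Let $X_1,\dots,X_n$ be $i.i.d.$ with density
\begin{equation}\label{model}
f_{g,S}=\frac{g\,1_S}{\int_S g},\qquad S\subset[0,1]^d,
\end{equation}
where $\log g$ lies in a H\"older ball of smoothness $\beta>d/2$. Suppose that $d\ge2$ and that $S$ ranges over the boundary fragments of smoothness $\gamma\ge1$ or the convex bodies ($\gamma=2$) defined in Section 3. We prove that the experiment separates into a part for $g$ and a part for $S$ if and only if
\begin{equation}\label{cond}
2\beta\gamma>d(d-1).
\end{equation}
In the plane this is automatic. In higher dimensions the parametric picture can fail, although $\beta>d/2$.

The origin of \eqref{cond} is as follows. The data leave a layer of volume about $\tau=n^{-\gamma/(\gamma+d-1)}$ undecided, and they determine $g$, up to a constant factor, with an error of about $\varepsilon=n^{-\beta/(2\beta+d)}$. Replacing $g$ by an estimate in that layer costs $n\tau\varepsilon^2$ in squared Hellinger distance, and \eqref{cond} says that this cost vanishes. To obtain a theorem from this we need a Gaussian approximation on an estimated set, which we derive from a dimension-free coupling of Poisson integrals. Necessity requires a different argument, because the competing experiment is arbitrary and the data may be randomized in any way. We show that two-sided Le Cam approximation nearly preserves the posterior probability of the true parameter on a logarithmic scale. We then show that a product posterior with this property cannot reproduce the correlation between the height of the density and the undetected volume of the support.

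Section 2 introduces the experiments and the notions of separation. Section 3 gives the local and global equivalence theorems for a general class of supports. Section 4 shows that the condition cannot be weakened. All proofs are collected in the appendices.

\section{Experiments for the density and for the support}
We write $|A|$ for Lebesgue measure, $A^c=[0,1]^d\setminus A$, and $\osc_S\varphi=\sup_S\varphi-\inf_S\varphi$. The norm of $C^\beta$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constants, with exponent $\beta+1-\lceil\beta\rceil$, of the highest ones. Throughout the paper,
$$\beta>d/2,\qquad \zeta:=\frac{\beta}{2\beta+d}>\frac14,\qquad \cG:=\{g:\|\log g\|_{C^\beta([0,1]^d)}\le L\},$$
with $L>0$ fixed. We use \eqref{model} for every Borel set of positive measure and put $f_{g,\emptyset}=0$. For a class $\cS$ of compact sets, the joint experiment is
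$$\cE_n=\big(f_{g,S}^{\otimes n}:(g,S)\in\cG\times\cS\big).$$
Constants $c,C>0$ may change from line to line and do not depend on $n$, $g$ or $S$.

Let $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The deficiency of $\cE=(P_\theta)$ with respect to $\cF=(Q_\theta)$ is $\inf_{\mathcal K}\sup_\theta\|\mathcal KP_\theta-Q_\theta\|$, where $\mathcal K$ runs over Markov kernels. The Le Cam distance $\Delta(\cE,\cF)$ is the larger of the two deficiencies. If it tends to zero, every procedure in one experiment has a counterpart in the other with asymptotically the same risk, uniformly over the parameter and over losses with values in $[0,1]$.

The experiment for a density on a known support will be the white noise $\WN_n(f)$, the law of
$$dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}dW(x),\qquad x\in[0,1]^d.$$
The experiment for a support will be a Poisson process. We denote by $\Po(\lambda)$ the law of the process with intensity function $\lambda$.

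We use the following standard facts, in which $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.
\begin{itemize}
\item[(F1)] We have $\|P-Q\|\le H(P,Q)$, and $H^2$ is subadditive over products. Moreover, $H^2(\Po(\lambda),\Po(\lambda'))\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$. For white noises of level $n^{-1/2}$, $H^2$ is at most $n/4$ times the squared $L^2$ distance of the drifts.
\item[(F2)] The binomial law with parameters $(n,p)$ is within $p$ of the Poisson law with mean $np$ in total variation (Barbour \& Hall (1984)).
\item[(F3)] For dominated experiments on Polish spaces, $\Delta$ is the supremum of its values over finite parameter subsets. If the two likelihood ratio processes, taken under dominating probability measures, have versions $\Lambda_\theta,\Lambda'_\theta$ on one probability space, then $\Delta^2\le\sup_\theta E(\sqrt{\Lambda_\theta}-\sqrt{\Lambda'_\theta})^2$ (Le Cam (1986), Nussbaum (1996)).
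\item[(F4)] The total variation distance between the laws of two finite sequences is at most the sum of the expected distances between their conditional laws given the past, all expectations being taken under one of the two laws.
\end{itemize}

We call a dominated experiment indexed by $\cG\times\cS$ \emph{factorized} if its densities have the form
$$p_{g,S}(y)=\Phi_g(y)\,\Psi_S(y).$$
This is the likelihood independence of Barndorff-Nielsen (1978). It holds for the product of an experiment for $g$ and an experiment for $S$. It also holds for any finite sequence of dominated observations each of which, given the earlier ones, depends on only one of the two parameters.

There is a Bayesian counterpart. Give $\cG$ the uniform metric and $\cS$ the Hausdorff metric. For a prior on $\cG\times\cS$, let $\pi_n$ be the posterior in $\cE_n$, with marginals $\pi_n^{\cG}$ and $\pi_n^{\cS}$. Put
$$D_n=\sup E\,\|\pi_n-\pi_n^{\cG}\otimes\pi_n^{\cS}\|,$$
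where the supremum is over all Borel priors under which $g$ and $S$ are independent, and the expectation is under the marginal law of the sample.

\section{Separation of a probability density and its support}
Suppose that a function $g_0\in\cG$ and a set $A$ are available as pilots. A \emph{round} of size $n$ is an observation with law
\begin{equation}\label{round}
Q^{n,g_0,A}_{g,S}=\WN_n(f_{g,A})\otimes\Po\big(nf_{g_0,S}1_{A^c}\big).
\end{equation}
The first factor does not involve $S$, and the second does not involve $g$. A \emph{Gauss--Poisson experiment} is a finite sequence of rounds with deterministic sizes. The pilots of each round are recorded, take countably many values, and are possibly randomized functions of the earlier rounds. Given the past, the round has law \eqref{round}. Every Gauss--Poisson experiment is factorized.

\begin{remark}
The white noise is observed on the pilot set because a process observed on $S$ would disclose $S$ through its domain.
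\end{remark}

\subsection{Local equivalence}
Let $\Theta(g_0,A;\varepsilon,\tau)$ be the set of pairs $(g,S)$, with $g\in\cG$ and $S\subset[0,1]^d$ Borel, such that
$$A\subset S,\qquad |S\setminus A|\le\tau,\qquad \osc_S\log(g/g_0)\le\varepsilon .$$
The first result needs no regularity of $A$ or $S$.

\begin{theorem}
Let $\beta>d/2$, $v_0>0$ and $0<\eta\le\zeta-1/4$. There is $C=C(d,\beta,L,v_0,\eta)$ with the following property. For $n\ge2$, $g_0\in\cG$, a Borel set $A\subset[0,1]^d$ with $|A|\ge v_0$, $\tau\ge0$ and $0\le\varepsilon\le n^{-1/4-\eta}$, the experiments indexed by $\Theta(g_0,A;\varepsilon,\tau)$ satisfy
$$\Delta\Big(\big(f_{g,S}^{\otimes n}\big),\big(Q^{n,g_0,A}_{g,S}\big)\Big)\le C\Big(\sqrt{n\tau\varepsilon^2}+\tau+n^{-\eta}\Big).$$
\end{theorem}
{\it Proof.} This is proved in Appendix A.

\subsection{Global equivalence}
To produce the pilots from the data, we impose two conditions on $\cS$.

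\begin{assumption}
There is $c_0>0$ such that every $S\in\cS$ is a nonempty compact subset of $[0,1]^d$ with $|S\cap B(x,r)|\ge c_0r^d$ for all $x\in S$ and $0<r\le1$.
\end{assumption}

\begin{assumption}
There is $\kappa\in(0,1]$ such that, for every $\kappa'<\kappa$, some countably valued set estimators $\widehat A_n$ satisfy
$$P\big[\widehat A_n\subset S,\ |S\setminus\widehat A_n|\le n^{-\kappa'}\big]\to1 .$$
Here $\widehat A_n$ is computed from a Poisson process, and the convergence is uniform over $S\in\cS$ and over bounded intensities which are at least $n$ on $S$ and vanish outside $S$.
\end{assumption}

\begin{theorem}
Let $\beta>d/2$, and suppose that Assumptions 1 and 2 hold with
\begin{equation}\label{kappa}
\kappa>\frac{d}{2\beta+d}.
\end{equation}
Then there are Gauss--Poisson experiments $\cF_n$, indexed by the whole of $\cG\times\cS$, such that
$$\Delta(\cE_n,\cF_n)\to0 .$$
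The number of rounds does not depend on $n$. The last round has size $n-o(n)$ and the others have size $o(n)$. Moreover, $D_n\to0$.
\end{theorem}
{\it Proof.} This is proved in Appendix B. Table 1 summarizes the construction.

\begin{table}[ht]
\caption{Flow of the separated experiment}
\centering
\begin{tabular}{l}
\hline
1. Observe a small uniform Poisson process on $S$ and compute an inner set $A_1$. Put $g_1\equiv1$.\\[3pt]
2. For $j=2,\dots,J$, observe independently, given the past,\\
\qquad a white noise for $g$ on the known set $A_{j-1}$, and\\
\qquad a Poisson process on $S\setminus A_{j-1}$ with the known shape $g_{j-1}$.\\[3pt]
3. After round $j<J$, compute $g_j$ from the white noise and $A_j$ from the Poisson process.\\
\hline
\end{tabular}
\end{table}

We apply the theorem to three classes of subsets of $[0,1]^d$.
\begin{itemize}
\item $\mathcal R$ ($d\ge1$) consists of the products of $d$ closed intervals of length at least $1/4$.
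\item $\mathcal C$ ($d\ge2$) consists of the convex bodies which contain a ball of radius $1/4$. For this class we put $\gamma=2$.
\item $\mathcal B_\gamma$ ($d\ge2$, $\gamma\ge1$) consists of the boundary fragments $\{(x',y)\in[0,1]^{d-1}\times[0,1]:y\le b(x')\}$ of Korostelev \& Tsybakov (1993). Here $1/4\le b\le3/4$ and $\|b-1/2\|_{C^\gamma}\le L'$, with $L'>0$ fixed.
\end{itemize}
The constant $1/4$ in $\mathcal R$ and $\mathcal C$ may be replaced by any smaller positive one.

\begin{cor}
Let $\beta>d/2$. The conclusions of Theorem 2 hold for $\mathcal R$. They hold for $\mathcal C$ and $\mathcal B_\gamma$ if $2\beta\gamma>d(d-1)$.
\end{cor}

\begin{remark}
The supports in $\mathcal R$ are of the type treated by Moriyama (2017). Corollary 1 does not say that the sample extremes are the best estimates of the endpoints. It says that, for densities of the form \eqref{model} and bounded losses, the asymptotic risk of any simultaneous procedure can be attained from separated observations.
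\end{remark}

\section{Sharpness in the multivariate case}
When \eqref{cond} fails, the obstruction is not confined to Gaussian and Poisson observations or to our choice of pilots.

\begin{theorem}
Let $d\ge2$ and $\beta>d/2$, and let $\cS$ be $\mathcal B_\gamma$ with $\gamma\ge1$, or $\mathcal C$ with $\gamma=2$. If $2\beta\gamma\le d(d-1)$, then
$$\liminf_{n\to\infty}\ \inf_{\cF\ \mathrm{factorized}}\Delta(\cE_n,\cF)>0\qquad\text{and}\qquad\liminf_{n\to\infty}D_n>0 .$$
\end{theorem}
{\it Proof.} This is proved in Appendix C.

\medskip
Combining Corollary 1 and Theorem 3 gives the main result.

\begin{cor}
Let $d\ge2$ and $\beta>d/2$, and let $\cS$ be $\mathcal B_\gamma$ with $\gamma\ge1$, or $\mathcal C$ with $\gamma=2$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $2\beta\gamma>d(d-1)$.
\item[(b)] $\cE_n$ is asymptotically equivalent to a sequence of Gauss--Poisson experiments.
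\item[(c)] $\cE_n$ is asymptotically equivalent to a sequence of factorized experiments.
\item[(d)] $D_n\to0$.
\end{itemize}
\end{cor}

\begin{table}[ht]
\caption{Condition for separation, given $\beta>d/2$}
\centering
\begin{tabular}{c|c|c}
\hline
Supports & Condition & Holds for every $\beta>d/2$ when\\ \hline
Hyper-rectangles & none & $d\ge1$\\
Convex bodies & $\beta>d(d-1)/4$ & $d\le3$\\
Lipschitz fragments & $\beta>d(d-1)/2$ & $d=2$\\
$\gamma$-H\"older fragments, $\gamma\ge1$ & $\beta>d(d-1)/(2\gamma)$ & $d\le\gamma+1$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The critical case $2\beta\gamma=d(d-1)$ is on the negative side. We make no claim for $\beta\le d/2$, for $\gamma<1$, or for densities which tend to zero at the boundary.
\end{remark}

\section{Appendices: Proofs}

\subsection*{A. Proof of Theorem 1}
The first lemma is a variant of Le Cam's Poissonization argument (see Low \& Zhou (2007)). Its point is that observations have to be simulated only inside $A$.

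\begin{lemma}
Let $f_0$ be a density on $A$ and $0<n'\le n$. There are two kernels, depending only on $(A,f_0,n,n')$, with the following property. Let $f$ be a density with $p=\int_{A^c}f<1$, put $f_A=f1_A/(1-p)$, and suppose that $H(f_A,f_0)\le\varepsilon$. Then the kernels carry $f^{\otimes n}$ to $\Po(n'f_A)\otimes\Po(nf1_{A^c})$ and back, each with total variation error at most
$$p+\varepsilon\big(2\sqrt n+|n'-n(1-p)|\big)^{1/2}.$$
\end{lemma}
{\it Proof.} Let $N_1$ be the number of observations outside $A$. By (F2), the point process which they form is within $p$ of $\Po(nf1_{A^c})$. We may therefore replace the latter by this binomial process in both directions.

Given the observations outside $A$, the other $n-N_1$ are $i.i.d.$ with density $f_A$. Draw an independent Poisson variable $N_2$ with mean $n'$. Change the number of points in $A$ from $n-N_1$ to $N_2$, by deleting points at random or adding draws from $f_0$. In the opposite direction, change it from $N_2$ to $n-N_1$ and put all points in random order. By (F1), the conditional error is at most $\varepsilon|N_2-n+N_1|^{1/2}$ in either direction. Finally, $E|N_2-n+N_1|\le2\sqrt n+|n'-n(1-p)|$. \qed

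The next lemma takes the place of the Hungarian construction in Nussbaum (1996). Transport along the heat flow goes back to Otto \& Villani (2000), and Bonis (2020) used it with an expansion of the score to prove central limit theorems. We combine it with a doubling scheme and bound the error in each direction separately.

\begin{lemma}
Let $\nu$ be a finite measure on the closed unit ball of a finite-dimensional Euclidean space, and let $N$ be a Poisson process with intensity $\nu$. Put $X=\int a\,(N-\nu)(da)$ and $K=\int aa^T\nu(da)$. There is a coupling of $X$ with $G\sim\mathcal N(0,K)$ such that
$$E\ip{w}{X-G}^2\le C\log^4(2+\|K\|)\,|w|^2\qquad\text{for all }w,$$
where $\|K\|$ is the operator norm and $C$ is an absolute constant.
\end{lemma}
{\it Proof.} We first couple $X$ plus an independent $\mathcal N(0,K+I)$ vector with an $\mathcal N(0,2K+I)$ vector. For $t\ge1$, put $\Sigma_t=K+tI$ and $\Gamma_t=2K+tI$. Let $Y_t=X+Z_t$, with $Z_t\sim\mathcal N(0,\Sigma_t)$ independent of $X$. Its density $p_t$ is smooth and positive, and
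$$\nabla\log p_t(Y_t)=-E[\Sigma_t^{-1}Z_t\mid Y_t].$$
Put $\xi_a=\ip{a}{\Sigma_t^{-1}Z_t}$, $k(a,a')=\ip{a}{\Sigma_t^{-1}a'}$ and $e_a=\exp\{\xi_a-k(a,a)/2\}$. For bounded $F$, the Mecke formula and a Gaussian change of mean give
$$E[XF(Y_t)]=\int a\,E[F(Y_t+a)-F(Y_t)]\,\nu(da)=E\Big[F(Y_t)\int a\,(e_a-1)\,\nu(da)\Big].$$
Let $R_t=\int a\,(e_a-1-\xi_a)\,\nu(da)$ and $r_t(Y_t)=E[R_t\mid Y_t]$. The last display says that $E[X\mid Y_t]=K\,E[\Sigma_t^{-1}Z_t\mid Y_t]+r_t(Y_t)$. Adding $E[Z_t\mid Y_t]$, we obtain
\begin{equation}\label{score}
\nabla\log p_t(y)=-\Gamma_t^{-1}y+\Gamma_t^{-1}r_t(y).
\end{equation}
Since $|k|\le1$, we have $0\le e^k-1-k\le k^2$. Hence
\begin{align}
E\ip{w}{R_t}^2&=\iint\ip wa\ip w{a'}\big(e^{k(a,a')}-1-k(a,a')\big)\,\nu(da)\nu(da')\notag\\
&\le\int\ip wa^2\,\ip{a}{\Sigma_t^{-1}K\Sigma_t^{-1}a}\,\nu(da)\le\frac{\ip w{Kw}}{4t}.\label{rem}
\end{align}

The equation $\partial_tp_t=\frac12\nabla\cdot\nabla p_t$ is the continuity equation for the smooth field $-\frac12\nabla\log p_t$, whose norm is integrable against $p_t\,dy\,dt$ on bounded time intervals. For such a field the flow exists almost surely and transports the marginals (Ambrosio, Gigli \& Savar\'e (2008), Proposition 8.1.8). Thus there is a process $y_t\sim p_t$ with $\dot y_t=-\frac12\nabla\log p_t(y_t)$. By \eqref{score},
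$$\frac{d}{dt}\big(\Gamma_1^{1/2}\Gamma_t^{-1/2}y_t\big)=-\tfrac12\Gamma_1^{1/2}\Gamma_t^{-3/2}r_t(y_t).$$
With $B=2\|K\|+1$, we have $\|K^{1/2}\Gamma_1^{1/2}\Gamma_t^{-3/2}\|\le t^{-1/2}\min(1,B/t)$. By \eqref{rem}, the vector $\Gamma_1^{1/2}\Gamma_t^{-1/2}y_t$ converges in $L^2$ as $t\to\infty$, and its limit $y_*$ satisfies
\begin{equation}\label{step}
\big(E\ip w{y_1-y_*}^2\big)^{1/2}\le\frac{|w|}4\int_1^\infty\frac{\min(1,B/t)}{t}\,dt=\frac{1+\log B}{4}\,|w|.
\end{equation}
Since $\Gamma_t^{-1/2}Y_t$ converges in law to $\mathcal N(0,I)$, we have $y_*\sim\mathcal N(0,2K+I)$.

Now let $\ell=\lceil\log_2(2+\|K\|)\rceil$. Write $X=X^{(0)}+\dots+X^{(\ell)}$, where the summands are independent compensated Poisson integrals with intensities $2^{-\ell}\nu$ for $X^{(0)}$ and $2^{i-1-\ell}\nu$ for $X^{(i)}$, $i\ge1$. Take an independent $G_0\sim\mathcal N(0,2^{-\ell}K+I)$. Using the coupling \eqref{step} and fresh randomness, generate successively $G_i\sim\mathcal N(0,2^{i-\ell}K+I)$ from $G_{i-1}+X^{(i)}$. This is legitimate because $G_{i-1}$ is independent of $X^{(i)}$. Finally, decompose $G_\ell=G+Z$ with $G\sim\mathcal N(0,K)$ and $Z\sim\mathcal N(0,I)$. Then
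$$X-G=X^{(0)}-G_0+Z+\sum_{i=1}^\ell\big(G_{i-1}+X^{(i)}-G_i\big).$$
In any unit direction, the first three terms have $L^2$ norm $O(1)$, and each of the others has norm $O(\ell)$. \qed

\noindent\textbf{Proof of Theorem 1.}
\emph{Step 1: the boundary layer.} On the parameter set, $|\log(f_{g,S}/f_{g_0,S})|\le\varepsilon$ on $S$, and
$$u:=\log(f_{g,A}/f_0)\quad\text{satisfies}\quad|u|\le\varepsilon\text{ on }A,\qquad\text{where } f_0:=f_{g_0,A}.$$
Also $p=\int_{A^c}f_{g,S}\le C\tau$. Lemma 1 with $n'=n$ replaces the sample by $\Po(nf_{g,A})\otimes\Po(nf_{g,S}1_{A^c})$ at a cost $C(\tau+\varepsilon n^{1/4}+\sqrt{n\tau\varepsilon^2})$. By (F1), replacing $g$ by $g_0$ in the second factor costs $C\sqrt{n\tau\varepsilon^2}$.

It remains to show that $(\Po(nf_{g,A}))$ and $(\WN_n(f_{g,A}))$ are at distance $O(n^{-\eta})$. For this we may enlarge $\varepsilon$ to $n^{-1/4-\eta}$, which is at least $n^{-\zeta}$. By (F3), we may also restrict $g$ to a finite set.

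\emph{Step 2: a Hilbert space representation.} Partition $[0,1]^d$ into cubes of side $h=1/\lceil(n\varepsilon^2)^{1/d}\rceil$. There are at most $Cn\varepsilon^2$ cubes, and $nh^d\varepsilon^2\le1$ and $h^\beta\le\varepsilon$. Fix a cube $Q$ with $|A\cap Q|>0$. We claim that
\begin{equation}\label{feature}
u(x)=\ip{w_u}{a_x}\quad(x\in A\cap Q),\qquad|a_x|\le1,\qquad|w_u|\le C\varepsilon,
\end{equation}
for a measurable map $x\mapsto a_x$ into a Hilbert space, the same for all $u$.

Indeed, $u$ is the restriction of $\log(g/g_0)$ plus a constant. Write it on $Q$ as a Taylor polynomial of degree $\lceil\beta\rceil-1$ plus a remainder. After $Q$ is rescaled to the unit cube, the remainder has $C^\beta$ norm at most $Ch^\beta\le C\varepsilon$. It extends to a larger torus with Sobolev $H^s$ norm at most $C\varepsilon$, for a fixed $s\in(d/2,\beta)$. Point evaluations are uniformly bounded functionals on $H^s$, so the remainder has a representation \eqref{feature}.

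The polynomial is bounded by $C\varepsilon$ on $A\cap Q$. Take an Auerbach basis of the space of polynomials of this degree, normed by the supremum over $A\cap Q$. The basis functions are bounded by one there, and the coefficients of our polynomial are at most $C\varepsilon$. The direct sum of the two representations, suitably rescaled, proves \eqref{feature}. Projecting onto the span of the finitely many $w_u$, we may assume that the space is finite-dimensional.

\emph{Step 3: coupling the likelihoods.} Let $\nu_Q(dx)=nf_0(x)1_Q(x)\,dx$. Apply Lemma 2 to its image under $x\mapsto a_x$, for which $\|K\|\le n$. Put
$$\Lambda_Q=\exp\Big\{\ip{w_u}X-\int(e^u-1-u)\,d\nu_Q\Big\},\qquad\Lambda'_Q=\exp\Big\{\ip{w_u}G-\frac12\int u^2d\nu_Q\Big\},$$
and do this independently for the different cubes. As processes indexed by $u$, the products $\prod_Q\Lambda_Q$ and $\prod_Q\Lambda'_Q$ are the likelihood ratios, with respect to $u=0$, of $\Po(nf_0e^u)$ and of the white noise with drift $(2+u)\sqrt{f_0}$ and level $n^{-1/2}$.

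We have $\int u^2d\nu_Q\le C$ and $\int|u|^3d\nu_Q\le C\varepsilon$. Therefore every fixed moment of $\Lambda_Q$ and $\Lambda'_Q$ is bounded, and
$$E\log^2(\Lambda_Q/\Lambda'_Q)\le C\varepsilon^2\log^4n.$$
Use $(\sqrt x-\sqrt y)^2\le\max(x,y)\min\{1,\log^2(x/y)\}$, and split according to whether $\max(\Lambda_Q,\Lambda'_Q)\le n^\eta$. This gives
$$E\Big(\sqrt{\Lambda_Q}-\sqrt{\Lambda'_Q}\Big)^2\le Cn^\eta\varepsilon^2\log^4n+Cn^{-2}.$$
The sum over the cubes is at most $Cn^{1+\eta}\varepsilon^4\log^4n+Cn^{-1}\le Cn^{-2\eta}$. By (F1) and (F3), the two experiments are at distance $O(n^{-\eta})$. Finally, $2\sqrt{f_{g,A}}=(2+u+O(\varepsilon^2))\sqrt{f_0}$, so changing the drift to $2\sqrt{f_{g,A}}$ costs $C\sqrt n\,\varepsilon^2=Cn^{-2\eta}$. \qed

\subsection*{B. Proofs of Theorem 2 and Corollary 1}

\begin{lemma}
Suppose that Assumption 1 holds and $\tau_n=o(n^{-d/(2\beta+d)})$. For each known set $A$, there is a countably valued estimator $\widehat g\in\cG$ based on $\WN_n(f_{g,A})$ such that
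$$P\big[\osc_S\log(g/\widehat g)\le Cn^{-\zeta}\log n\big]\to1,$$
uniformly over $g\in\cG$, $S\in\cS$ and $A\subset S$ with $|S\setminus A|\le\tau_n$.
\end{lemma}
{\it Proof.} Put $h=n^{-1/(2\beta+d)}$. For $z\in h\mathbb Z^d\cap[0,1]^d$, let $Q_z=(z+[-2h,2h]^d)\cap[0,1]^d$. Let $P_z$ be the orthogonal projection in $L^2$ onto the polynomials of degree less than $\beta$ multiplied by $1_{A\cap Q_z}$. Fix a sequence which is dense in $\cG$ for the uniform norm, and let $\widehat g$ be its first element with
$$\max_z\big\|P_z\big(dY-2\sqrt{f_{\widehat g,A}}\big)\big\|_2\le n^{-1/2}\log n.$$
Put $\widehat g\equiv1$ if there is none. There are $O(n)$ projections of bounded rank. Hence, with probability tending to one, $g$ satisfies the inequality with half of this bound. On that event a suitable element exists, and
$$\varphi=\Big(\widehat g\Big/\int_A\widehat g\Big)^{1/2}-\Big(g\Big/\int_Ag\Big)^{1/2}$$
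satisfies $\|\varphi\|_{C^\beta}\le C$ and $\|P_z\varphi\|_2\le n^{-1/2}\log n$ for all $z$.

For $x\in S$, choose $z$ with $S\cap B(x,h)\subset Q_z$. Then $|A\cap Q_z|\ge c_0h^d-\tau_n\ge c_0h^d/2$ for large $n$. On $Q_z$, the function $\varphi$ differs from a Taylor polynomial $T$ by $O(h^\beta)$, so
$$\|T\|_{L^2(A\cap Q_z)}\le n^{-1/2}\log n+Ch^{\beta+d/2}.$$
The supremum of a polynomial on a convex body is at most a constant times its supremum on a measurable subset, the constant depending only on the dimension, the degree and a lower bound for the relative volume (Brudnyi \& Ganzburg (1973)). Together with Chebyshev's inequality, this gives $\sup_{Q_z}|T|\le Ch^{-d/2}\|T\|_{L^2(A\cap Q_z)}$. Thus $\sup_S|\varphi|\le Cn^{-\zeta}\log n$. Both square roots in $\varphi$ are bounded away from zero, and the result follows. \qed

\noindent\textbf{Proof of Theorem 2.}
All convergences below are uniform over $\cG\times\cS$.

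\emph{Step 1: construction.} Condition \eqref{kappa} means $\kappa+2\zeta>1$. Choose $0<\kappa'<\kappa$, $\zeta'<\zeta$ and $r>1$ such that
\begin{equation}\label{slack}
\kappa'+2\zeta'>r,\qquad\zeta'>r/4 .
\end{equation}
It follows that $\kappa'/r>1-2\zeta=d/(2\beta+d)$. For an integer $J\ge4$ to be fixed in Step 3, put
$$n_j=\big\lceil n^{r^{j-J}}\big\rceil\quad(2\le j<J),\qquad n_1=n_2,\qquad n_J=n-\sum_{j=3}^{J-1}n_j .$$
Then $n_j\le2n_{j-1}^r$ for $j\ge2$.

Round $j$ has size $n_j$ and pilots $(g_{j-1},A_{j-1})$, starting from $A_0=\emptyset$ and $g_0=g_1\equiv1$. After round $j$, add to its Poisson process an auxiliary one with intensity $n_j1_{A_{j-1}}$. If $A_{j-1}\subset S$, the total intensity is at least $e^{-2L}n_j$ on $S$ and vanishes elsewhere. Let $A_j$ be the corresponding estimator of Assumption 2, with an exponent strictly between $\kappa'$ and $\kappa$. If its volume is less than $c_0/2$, replace it by the unit cube. For $j\ge2$, let $g_j$ be the estimator of Lemma 3 computed from the white noise of round $j$. This defines $\cF_n$.

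Since $n_{j-1}^{-\kappa'}=o(n_j^{-d/(2\beta+d)})$, induction shows that, with probability tending to one,
\begin{equation}\label{good}
A_1\subset S\qquad\text{and}\qquad(g,S)\in\Theta\big(g_j,A_j;n_j^{-\zeta'},n_j^{-\kappa'}\big)\quad(2\le j<J).
\end{equation}

\emph{Step 2: rounds $3,\dots,J$.} By \eqref{slack}, we have $n_j\,n_{j-1}^{-\kappa'-2\zeta'}\to0$, and $n_{j-1}^{-\zeta'}\le n_j^{-1/4-\eta}$ for a small $\eta>0$ and large $n$. For each of the countably many values of the pilots, Theorem 1 gives kernels between $n_j$ observations and round $j$. Their errors are $o(1)$ whenever the pilots satisfy \eqref{good}.

Starting from $\cF_n$, convert rounds $3,\dots,J$ into blocks of observations. Given all earlier rounds and blocks, the law of block $j$ is within $o(1)$ of $f_{g,S}^{\otimes n_j}$, except on an event of probability $o(1)$. By (F4), the blocks together are within $o(1)$ of $f_{g,S}^{\otimes n}$.

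Conversely, suppose that we have the sample and, independently of it, rounds 1 and 2. Split the sample into blocks of sizes $n_3,\dots,n_J$ and convert them successively, computing the pilots from the converted rounds. By (F4), the result is within $o(1)$ of $\cF_n$.

\emph{Step 3: rounds 1 and 2 can be simulated.} Keep a Poisson number, with mean $n/4$, of the observations in the first half of the sample. This is possible with probability tending to one. Assumption 2 then gives $\widehat S\subset S$ with $|S\setminus\widehat S|\le n^{-\kappa'}$, again with probability tending to one. From the second half, form the histogram $\widehat f$ whose cells are the intersections of $\widehat S$ with the cubes of a grid of side $n^{-1/(2d)}$. Given such an $\widehat S$,
$$E\|\widehat f-f_{g,S}\|_1\le C\big(n^{-\kappa'}+n^{-\min(\beta,1)/(2d)}+n^{-1/4}\big)\le Cn^{-c},$$
where $c\in(0,\kappa']$ does not depend on $J$.

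Simulate rounds 1 and 2 with $f_{1,\widehat S}$ in place of $f_{1,S}$, and with the normalized restriction of $\widehat f$ to $A_1$ in place of $f_{g,A_1}$. If $A_1\subset S$, then $f_{g,A_1}$ is the normalized restriction of $f_{g,S}$ to a set whose probability is bounded below. Squared Hellinger distance is at most $L^1$ distance. Hence, by (F1) and (F4), the conditional law of the simulated rounds given the sample is at expected distance at most $C(n_1n^{-c})^{1/2}+o(1)$ from their true law. Fix $J$ so that $r^{2-J}<c$. Together with Step 2, this proves $\Delta(\cE_n,\cF_n)\to0$.

\emph{Step 4: the posterior.} Augment the sample by all the simulated and converted rounds and their pilots. This randomization does not involve $(g,S)$, so it leaves the posterior unchanged. By Step 3, at a cost $o(1)$ we may suppose that rounds 1 and 2 have their true law and are independent of the sample. The augmented data are then generated in the following order: rounds 1 and 2, block 3, its conversion, block 4, and so on.

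When the current pilots are $(g_0,A)$, replace the density $f_{g,S}$ of the observations in the next block by
$$f'=(1-p_0)f_{g,A}+f_{g_0,S}1_{A^c},\qquad p_0=\int_{A^c}f_{g_0,S}.$$
This is a probability density, and at each point it is a function of $g$ times a function of $S$. On $\Theta(g_0,A;\varepsilon,\tau)$ we have $|p_0-\int_{A^c}f_{g,S}|\le C\tau\varepsilon$, and therefore $H^2(f_{g,S},f')\le C\tau\varepsilon^2$. By \eqref{slack}, \eqref{good} and (F4), all these replacements together cost $o(1)$. The resulting experiment is factorized, so its posterior under any product prior is a product measure.

If two joint laws of parameter and data are within $t$, their posteriors are within $2t$ on average. A measure within $t$ of a product measure is within $3t$ of the product of its own marginals. Hence $D_n\to0$. \qed

\noindent\textbf{Proof of Corollary 1.}
The three classes satisfy a uniform interior cone condition, which gives Assumption 1. We check Assumption 2 by standard arguments.

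For $\mathcal R$, the bounding box of the points gives $\kappa=1$. For $\mathcal C$, use the convex hull. The expected fraction of a convex body missed by the hull of $N$ uniform points is largest for ellipsoids (Groemer (1974)), where it is $O(N^{-2/(d+1)})$ (B\'ar\'any \& Larman (1988)). Thus $\kappa=2/(d+1)$. Both estimators increase when points are added, so larger intensities do no harm. To make them countably valued, take the union of the grid cubes of side $1/n$ which they contain. This loses volume $O(1/n)$.

For $\mathcal B_\gamma$, partition $[0,1]^{d-1}$ into cells of side $\delta$, with $n\delta^{\gamma+d-1}\asymp\log^2n$. With probability tending to one, above every cell there is a point $(x',y)$ with $y\ge b(x')-\delta^\gamma$. From a dense sequence of admissible edges, choose the first $\widehat b$ such that all points satisfy $y\le\widehat b(x')+\delta^\gamma$ and every cell has a point with $y\ge\widehat b(x')-2\delta^\gamma$. On the event just described, $\widehat b$ exists. In each cell, $\widehat b-b$ is somewhere at least $-2\delta^\gamma$ and somewhere at most $2\delta^\gamma$. By continuity, each cell contains a location with $|\widehat b-b|\le2\delta^\gamma$.

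Consider a cube made of a sufficiently large fixed number of cells. By Markov's inequality for derivatives of polynomials, the supremum on this cube of a polynomial of degree less than $\gamma$ is at most twice its maximum modulus at those locations. Applying this to a Taylor polynomial of $\widehat b-b$ gives $\|\widehat b-b\|_\infty\le C\delta^\gamma$. The region below $\widehat b-C\delta^\gamma$ therefore satisfies Assumption 2 with $\kappa=\gamma/(\gamma+d-1)$.

For this value of $\kappa$, which also covers $\mathcal C$ with $\gamma=2$, condition \eqref{kappa} is \eqref{cond}. \qed

\subsection*{C. Proof of Theorem 3}
We first isolate the obstruction to a product posterior. The argument is in the spirit of lower bounds for Wyner's (1975) common information, and of the study of inner products on large product sets by Chakrabarti \& Regev (2012). We do not use their results.

\begin{lemma}
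For each $n$, let $P_n$ be the joint law of a finitely valued parameter $\theta=(\omega,V)$ and data $X$, with posterior mass function $\pi(\cdot\mid X)$. Let $m=m_n\to\infty$. Suppose that there are probability mass functions $\pi_1(\omega\mid X)$, $\pi_2(V\mid X)$ and $\mathbb R^m$-valued functions $u(\omega,X)$, $v(V,X)$ with the following properties.
\begin{itemize}
\item[(i)] For every value of $X$ and every $z\in\mathbb R^m$, $E_{\pi_1}e^{\ip zu}\le e^{|z|^2/2}$ and $E_{\pi_2}e^{\ip zv}\le e^{|z|^2/2}$.
\item[(ii)] Under $P_n$, $\log\pi(\theta\mid X)=\iota_n+O_P(\sqrt m)$ for some constants $\iota_n$.
\item[(iii)] Under $P_n$, $\log\pi(\theta\mid X)-\log\pi_1(\omega\mid X)-\log\pi_2(V\mid X)=O_P(1)$.
\item[(iv)] Under $P_n$, $T=m^{-1/2}\ip uv$ satisfies $\liminf|ET|>0$ and $ET^2=O(1)$.
\end{itemize}
Let $P'_n$ be any laws of $(\theta,X')$ under which $\omega$ and $V$ are conditionally independent given $X'$. Then there are no kernels, acting on the data alone, which carry $P_n$ to $P'_n$ and $P'_n$ to $P_n$ with both total variation errors tending to zero, even along a subsequence.
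\end{lemma}
{\it Proof.} Suppose that such kernels exist. Let $\mathbb P$ be the law of $(\theta,X',X)$ obtained from $P'_n$ by generating $X$ from $X'$. Let $\mathbb Q$ be the law obtained from $P_n$ by generating $X'$ from $X$. The laws of $(\theta,X)$ under $\mathbb P$ and $\mathbb Q$ are within $o(1)$, and so are the laws of $(\theta,X')$. Write $\mu_1\otimes\mu_2$ for the posterior given $X'$ under $P'_n$. Given $(X,X')$, the law of $\theta$ is $\mu_1\otimes\mu_2$ under $\mathbb P$ and $\pi(\cdot\mid X)$ under $\mathbb Q$.

\emph{Step 1: the two posteriors give similar mass to the true parameter.} For any mass functions $p,q$,
\begin{equation}\label{trivial}
p\{p<e^{-t}q\}\le e^{-t}.
\end{equation}
Put $\iota=\log\pi(\theta\mid X)$, $\iota'=\log\mu_1(\omega)+\log\mu_2(V)$ and $\phi(x)=\arctan\{(x-\iota_n)/\sqrt m\}$, with $\phi(-\infty)$ defined by continuity. By \eqref{trivial} with $t=m^{1/4}$,
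$$E_{\mathbb P}\big(\phi(\iota')-\phi(\iota)\big)_-\to0,\qquad E_{\mathbb Q}\big(\phi(\iota')-\phi(\iota)\big)_+\to0 .$$
Now $\iota$ is a function of $(\theta,X)$ and $\iota'$ is a function of $(\theta,X')$. Hence the expectations of $\phi(\iota')-\phi(\iota)$ under $\mathbb P$ and $\mathbb Q$ differ by $o(1)$. It follows that $E_{\mathbb P}|\phi(\iota')-\phi(\iota)|\to0$. By (ii), $\iota'-\iota=o_P(\sqrt m)$ under $\mathbb P$. By (iii),
$$\log\frac{\mu_1(\omega)}{\pi_1(\omega\mid X)}+\log\frac{\mu_2(V)}{\pi_2(V\mid X)}=o_P(\sqrt m).$$
By \eqref{trivial}, each summand is bounded below in probability. So there are numbers $1\le s=s_n=o(\sqrt m)$ such that the event
$$\Omega=\{\mu_1(\omega)\le e^s\pi_1(\omega\mid X)\}\cap\{\mu_2(V)\le e^s\pi_2(V\mid X)\}$$
has $\mathbb P$-probability tending to one.

\emph{Step 2: moments of $T$ on $\Omega$.} Fix $(X,X')$ and let $\widetilde\mu_i$ be the restriction of $\mu_i$ to $\{\mu_i\le e^s\pi_i\}$. If $E_{\pi_1}e^F\le e^B$ with $B\ge0$, and $\widetilde\mu_1$ has mass $w$, Jensen's inequality gives
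\begin{equation}\label{dv}
\int F\,d\widetilde\mu_1\le w\log(e^{s+B}/w)\le s+B+1 .
\end{equation}
Taking $F=\ip zu$ with $|z|=\sqrt s$ shows that $|\int u\,d\widetilde\mu_1|\le3\sqrt s$.

Next let $\Xi$ be a positive semidefinite matrix with Frobenius norm $\|\Xi\|_F=1$, and let $\xi\sim\mathcal N(0,I_m)$. By (i),
$$E_{\pi_1}e^{u^T\Xi u/4}=E_\xi E_{\pi_1}e^{\ip{\Xi^{1/2}\xi}{u}/\sqrt2}\le\det(I-\Xi/2)^{-1/2}\le e^{\tr\Xi/2}\le e^{\sqrt m/2}.$$
Thus \eqref{dv} gives $\|\int uu^Td\widetilde\mu_1\|_F\le C\sqrt m$. The same two bounds hold for $v$ and $\widetilde\mu_2$. The restriction of the conditional law of $\theta$ to $\Omega$ is $\widetilde\mu_1\otimes\widetilde\mu_2$, and therefore
$$|E_{\mathbb P}T1_\Omega|\le\frac{9s}{\sqrt m}\to0,\qquad E_{\mathbb P}T^21_\Omega=\frac1mE_{\mathbb P}\tr\Big(\int uu^Td\widetilde\mu_1\int vv^Td\widetilde\mu_2\Big)\le C.$$
The law of $T1_\Omega$ under $\mathbb P$ is within $o(1)$ of the law of $T$ under $P_n$. Both have bounded second moments, so their means differ by $o(1)$. This contradicts (iv). \qed

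\noindent\textbf{Proof of Theorem 3.}
\emph{Step 1: the prior.} Put
$$h=n^{-1/(2\beta+d)},\qquad\delta=n^{-1/(\gamma+d-1)},\qquad\varepsilon=c_1h^\beta,$$
with a small constant $c_1>0$. The hypothesis $2\beta\gamma\le d(d-1)$ means $\delta^{d-1}\le h^{2\beta}$. In particular, $\delta=o(h)$.

The reference surface is the hyperplane $y=1/2$ for $\mathcal B_\gamma$, and the sphere of radius $1/3$ about the centre of the cube for $\mathcal C$. Choose $m\asymp h^{-(d-1)}$ points $z_k$ on it such that the balls $B_k=B(z_k,7h)$ are disjoint and lie in the cube. Put
$$M=\lfloor c_2/(m\varepsilon^2)\rfloor .$$
Then $m\to\infty$, $M\to\infty$ and $mM\asymp\varepsilon^{-2}=o(n)$. If $c_2$ is small, $M$ is at most a small multiple of $(h/\delta)^{d-1}$.

We can therefore place in each $B(z_k,h)$ a group of $M$ disjoint caps, of diameter $O(\delta)$ and common volume $a\asymp\delta^{\gamma+d-1}=1/n$. For $\mathcal B_\gamma$, the caps are the regions under disjoint translates of a smooth bump of width $\delta$ and height $c\delta^\gamma$, standing on $S_0=\{y\le1/2\}$. For $\mathcal C$, they are congruent caps of height of order $\delta^2$ cut from the ball by open half-spaces, and $S_0$ is the ball with all $mM$ caps removed. For $\sigma\in\{0,1\}^{mM}$, let $S_\sigma$ be the union of $S_0$ and the caps with $\sigma_j=1$. In both cases $S_\sigma\in\cS$. Let $V_k$ be the number of caps present in group $k$.

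Fix a smooth function $0\le\chi\le1$ which equals one on $B(0,1)$ and is supported in $B(0,2)$. Let $z'_k$ be at distance $5h$ from $z_k$ along the inward normal, so that $B(z'_k,2h)\subset S_0$ for large $n$. Put
$$\psi_k(x)=\chi\Big(\frac{x-z_k}h\Big)-t_k\,\chi\Big(\frac{x-z'_k}h\Big),$$
with $t_k\in[0,1]$ chosen so that $\int_{S_0}\psi_k=0$. Then $\psi_k$ is supported in $B_k$ and equals one on the caps of group $k$. For $\omega\in\{-1,1\}^m$, the function $g_\omega=1+\varepsilon\sum_k\omega_k\psi_k$ belongs to $\cG$ if $c_1$ is small. Give $(\omega,\sigma)$ the uniform prior, and put $\theta=(\omega,V)$.

\emph{Step 2: reduction to a Poisson process.} The normalizing constant is
$$Z=\int_{S_\sigma}g_\omega=|S_0|+a\sum_k(1+\varepsilon\omega_k)V_k .$$
Its prior mean is $\bar Z=|S_0|+amM/2$, and
$$nE(Z-\bar Z)^2\le na^2(mM+m\varepsilon^2M^2)\le CmM/n\to0 .$$
Put $\lambda=n/\bar Z$. Apply Lemma 1 with $A=S_0$, $f_0$ uniform on $S_0$, and $n'=\lambda|S_0|$. Here $p\le CamM\to0$, $H(f_A,f_0)\le C\varepsilon$, $E|n'-n(1-p)|=o(\sqrt n)$ and $\varepsilon n^{1/4}\to0$. The resulting intensity on $S_0$ is exactly $\lambda g_\omega$. On the caps, replacing $n/Z$ by $\lambda$ costs at most $C\sqrt n|Z-\bar Z|$ by (F1). Thus there are kernels in both directions between the sample and
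$$X\sim\Po(\lambda g_\omega1_{S_\sigma})$$
whose errors, averaged over the prior, tend to zero. Let $P_n$ be the law of $(\theta,X)$.

If $\cE_n$ approaches factorized experiments along a subsequence, our prior in those experiments gives laws $P'_n$ and kernels of the kind excluded by Lemma 4. The same is true if $D_n\to0$ along a subsequence. In that case, let $X'$ be the sample, and draw $\omega$ and $V$ independently from their marginal posteriors. It therefore suffices to verify (i)--(iv).

\emph{Step 3: the posterior.} The parameters and points belonging to different balls $B_k$ are independent, and the remaining points carry no information. So the posterior is a product over $k$, and we suppress $X$ in its notation. Let $R_k$ be the number of caps in group $k$ which contain a point. Then $U_k=V_k-R_k$ is the number of caps which are present but empty. With $\alpha=\lambda a\asymp1$, the posterior mass function $\pi_k$ of $(\omega_k,U_k)$ is proportional to
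$$\prod_{x\in X\cap B_k}\big(1+\varepsilon\omega_k\psi_k(x)\big)\ \binom{M-R_k}{U_k}\exp\{-\alpha(1+\varepsilon\omega_k)(R_k+U_k)\}.$$
Put $q=1/(1+e^\alpha)$, which is bounded away from zero and one, and
$$v_k=\frac{U_k-q(M-R_k)}{\sqrt M},\qquad\rho=\alpha\varepsilon\sqrt M\asymp m^{-1/2}.$$
Let $\pi_{2k}$ be the binomial law with parameters $(M-R_k,q)$. Collecting the remaining factors which involve only $\omega_k$ and $X$ into a mass function $\pi_{1k}$, we obtain
\begin{equation}\label{post}
\pi_k(\omega_k,U_k)=\mathcal Z_k^{-1}\,\pi_{1k}(\omega_k)\,\pi_{2k}(U_k)\,e^{-\rho\omega_kv_k}.
\end{equation}
The inequalities of Jensen and Hoeffding give $1\le E_{\pi_{2k}}e^{tv_k}\le e^{t^2/8}$ for all $t$. Hence $1\le\mathcal Z_k\le e^{\rho^2/8}$, and the marginal of $\omega_k$ under $\pi_k$ is $\pi_{1k}(1+O(\rho^2))$. Also, the density of $\pi_k$ with respect to $\pi_{1k}\otimes\pi_{2k}$ has bounded second moment. All these bounds are uniform in $X$ and $k$.

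Let $\pi_1=\bigotimes_k\pi_{1k}$, let $\pi_2$ be the law of $V$ when $U\sim\bigotimes_k\pi_{2k}$, and put $u_k=\omega_k-E_{\pi_{1k}}\omega_k$. Property (i) follows from Hoeffding's lemma.

\emph{Step 4: properties (iii) and (iv).} Expanding the exponential in \eqref{post} gives $E[v_k^2\mid X]\le C$, $E[\omega_kv_k\mid X]=O(\rho)$, and
\begin{equation}\label{cov}
E[u_kv_k\mid X]=-\rho\,q(1-q)\frac{M-R_k}{M}\operatorname{Var}(\omega_k\mid X)+O(\rho^2).
\end{equation}
The quantity in (iii) is $-\rho\sum_k\omega_kv_k-\sum_k\log\mathcal Z_k$. By independence over $k$, its mean and variance are $O(m\rho^2)=O(1)$. This proves (iii). In the same way, $ET^2=O(1)$.

Given $\sigma$, the two laws of $X\cap B_k$ for $\omega_k=\pm1$ have Hellinger affinity at least $\exp(-Cnh^d\varepsilon^2)\ge c$. If $p_+$ and $p_-$ are their densities, then
$$E\big[\operatorname{Var}(\omega_k\mid X,\sigma)\bigm|\sigma\big]=\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge c .$$
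Consequently, $E\operatorname{Var}(\omega_k\mid X)\ge c$. Moreover,
\begin{equation}\label{tail}
P[R_k>3M/4]\le P[V_k>3M/4]\le e^{-M/8}.
\end{equation}
By \eqref{cov}, $ET\le-c\sqrt m\,\rho+C\sqrt m\,\rho^2$ for large $n$. Since $\sqrt m\,\rho\asymp1$ and $\rho\to0$, this proves (iv).

\emph{Step 5: property (ii).} By independence over $k$, it is enough to show that $\log\{\sqrt M\,\pi_k(\omega_k,U_k)\}$ has bounded second moment. By \eqref{post}, it equals
$$\log\pi_{1k}(\omega_k)-\rho\omega_kv_k-\log\mathcal Z_k+\ell_k,\qquad\ell_k=\log\{\sqrt M\,\pi_{2k}(U_k)\}.$$
Under $\pi_{1k}\otimes\pi_{2k}$, the first three terms have bounded fourth moments. So does the negative part of $\ell_k$, because
$$\pi_{2k}\{\ell_k\le-t\}\le\pi_{2k}\{|v_k|>t\}+(2t\sqrt M+1)\frac{e^{-t}}{\sqrt M}\le2e^{-2t^2}+(2t+1)e^{-t}.$$
By the Cauchy--Schwarz inequality, these four variables have bounded second moments under $\pi_k$. Finally, the largest binomial probability is at most $C(1+M-R_k)^{-1/2}$. Thus $\ell_k\le C$ when $R_k\le3M/4$, while $\ell_k\le\frac12\log M$ always. By \eqref{tail}, the positive part of $\ell_k$ also has bounded second moment. This proves (ii), and Lemma 4 completes the proof. \qed

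\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ambrosio, L., Gigli, N. \& Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\item B\'ar\'any, I. \& Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 274--291.
\item Barbour, A. D. \& Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.
\item Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.
\item Berry, T. \& Sauer, T. (2017). Density estimation on manifolds with boundary. \emph{Comput. Statist. Data Anal.} 107, 1--17.
\item Bertin, K., Klutchnikoff, N. \& Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.
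\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.
\item Brown, L. D., Carter, A. V., Low, M. G. \& Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32, 2074--2097.
\item Brown, L. D. \& Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.
\item Brudnyi, Yu. A. \& Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.
\item Chakrabarti, A. \& Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41, 1299--1317.
\item Chernozhukov, V. \& Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72, 1445--1480.
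\item Ghosal, S. \& Samanta, T. (1995). Asymptotic behaviour of Bayes estimates and posterior distributions in multiparameter nonregular cases. \emph{Math. Methods Statist.} 4, 361--388.
\item Groemer, H. (1974). On the mean value of the volume of a random polytope in a convex set. \emph{Arch. Math.} 25, 86--90.
\item Hall, P. \& Park, B. U. (2002). New methods for bias correction at endpoints and boundaries. \emph{Ann. Statist.} 30, 1460--1479.
\item Hirano, K. \& Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica} 71, 1307--1338.
\item Korostelev, A. P. \& Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Low, M. G. \& Zhou, H. H. (2007). A complement to Le Cam's theorem. \emph{Ann. Statist.} 35, 1146--1165.
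\item Meister, A. \& Rei{\ss}, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probab. Theory Related Fields} 155, 201--229.
\item Moriyama, T. (2017). A new method of joint nonparametric estimation of probability density and its support. arXiv:1704.08015.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\item Otto, F. \& Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.
\item Ray, K. \& Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1, 101--170.
\item Rei{\ss}, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.
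\end{list}}

\end{document}
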